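\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb,amsthm,amsmath,enumerate}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\title[A de Finetti theorem for Markov products]{Positive semidefinite extensions and a sharp de Finetti theorem for Markov products of copulas}
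\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\Psi(C)=C^T*C$ be the Markov product of a bivariate copula $C$ with its transpose. For every $N$, the copula $\Psi(C)$ extends to an exchangeable vector of length $N$ in which any two coordinates, given the others, have a positive semidefinite joint law. We prove a quantitative converse: a copula with one such extension of length $N$ lies within uniform distance $K/N^2$ of the range of $\Psi$, where $K$ is an absolute constant. The order $N^{-2}$ is optimal, whereas exchangeability alone gives only $N^{-1}$. No finite mesh and no regularity are assumed. If semidefiniteness is also required for groups of coordinates, then all $k$-dimensional margins lie within Kolmogorov distance $Kk^3/N^2$ of those of a single mixture of i.i.d.\ sequences.
\end{abstract}

\maketitle

\section{Introduction}

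Several measures of directed dependence are computed from two responses drawn independently given the same predictor. If the predictor and the response have copula $C$, the two responses have copula
$$\Psi(C)(u,v)=(C^T*C)(u,v)=\int_0^1\partial_1C(t,u)\,\partial_1C(t,v)\,dt,$$
where $*$ is the Markov product of \cite{DNO}. Fuchs \cite{Fu} showed that Chatterjee's coefficient \cite{Ch} satisfies $\xi(C)=\phi(\Psi(C))$, where $\phi(A)=6\int_0^1A(u,u)\,du-2$ is Spearman's footrule. The possible values of such measures therefore depend on the range $\cR$ of $\Psi$. This range consists of the copulas of conditionally i.i.d.\ pairs, so describing it is also the bivariate case of the infinite extendibility problem surveyed in \cite{Mai}.

Drnov\v{s}ek, Kokol Bukov\v{s}ek and Stopar \cite{DKS} studied $\cR$ by means of positive semidefinite matrices and obtained exact bounds for diagonal sections with one known value. They asked whether positive semidefiniteness characterizes the checkerboard copulas in $\cR$. It does not, for a simple reason (Remark~\ref{rem:cp}). This leaves the question of how much semidefiniteness does say about the range.

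We answer this question for exchangeable extensions. A copula that extends to an exchangeable vector $(V_1,\dots,V_N)$ is within $O(1/N)$ of $\cR$ in the uniform distance $d_\infty$, and this order is attained. Let $\cP_N$ be the set of copulas having such an extension in which the conditional law of $(V_1,V_2)$ given $V_3,\dots,V_N$ is positive semidefinite. Then $\cP_2\supseteq\cP_3\supseteq\dots\supseteq\cR$, and membership in $\cP_2$ is the condition considered in \cite{DKS}. Our main result is that
\begin{equation}\label{eq:main}
\frac{c}{N^2}\le\sup_{A\in\cP_N}d_\infty(A,\cR)\le\frac{K}{N^2}\qquad\text{for all }N\ge2,
\end{equation}
with absolute constants $c,K>0$. In the upper bound, the copula $C$ can be chosen so that $\Psi(C)-A$ is a positive semidefinite kernel. The whole error is then controlled by its diagonal section.

Under a stronger condition, which asks for semidefiniteness of pairs of groups of coordinates, we obtain the error $Kk^3/N^2$ for the distribution functions of all $k$-dimensional margins. The lower bound in \eqref{eq:main} persists under that condition.

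The classical finite de Finetti theorems have errors of order $k^2/N$ in total variation \cite{DF} and $k/N$ on product sets \cite{Bo}. Positive semidefinite bivariate laws were studied by Shaked \cite{Sh}. On a finite set, our two conditions are dual to the approximations of the copositive cone due to Pe\~na, Vera and Zuluaga \cite{PVZ} and to Parrilo \cite{Pa}. The stronger one corresponds to positivity of partial transposes in quantum information, see \cite{GNP}. Navascu\'es, Owari and Plenio \cite{NOP} discovered that such positivity can square the rate of convergence, and Fang and Fawzi \cite{FF} extended their result to polynomials of higher degree; see also \cite{PPT}. The bounds in \cite{NOP,FF} have order $d^2/N^2$ in dimension $d$. Replacing a copula by a checkerboard copula on $d$ intervals can cost order $1/d$, so discretization yields only $N^{-2/3}$ from them. To our knowledge, \eqref{eq:main} is the first bound of order $N^{-2}$ that is uniform over laws on the real line.

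The proof conditions on half of the coordinates and samples a vector with the remaining covariance, a pattern familiar from the rounding of semidefinite programs \cite{BRS}. The sampled vector defines a signed measure, and the main difficulty is to make it positive at a cost of only $N^{-2}$. We do this scale by scale, combining a Calder\'on--Zygmund stopping rule with the device, used by Rietz \cite{Ri}, of replacing a linear form by a bounded variable with the same linear part.

Section~\ref{sec:prelim} contains the definitions and Section~\ref{sec:round} the rounding construction. The upper bound is proved in Section~\ref{sec:upper} and extended to higher margins in Section~\ref{sec:higher}. Section~\ref{sec:lower} gives the lower bound.

\section{Preliminaries}\label{sec:prelim}

We write $\II=[0,1]$ and $[m]=\{1,\dots,m\}$, and $\|\cdot\|_p$ denotes the $L^p$ norm of a random variable. The notation $\alpha\lesssim\beta$ means $\alpha\le K\beta$ with an absolute constant $K$, and $\preceq$ is the positive semidefinite order. A symmetric function $\Gamma$ on $\II^2$ is a \emph{positive semidefinite kernel} if all matrices $[\Gamma(u_i,u_j)]_{ij}$ are positive semidefinite. In that case $\Gamma(u,v)^2\le\Gamma(u,u)\Gamma(v,v)$.

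The following description of $\cR$ is standard.

\begin{lemma}\label{lem:range}
A copula $A$ belongs to $\cR$ if and only if $A(u,v)=\EE[G(u)G(v)]$ for some random distribution function $G$ on $\II$. The set $\cR$ is closed with respect to $d_\infty$.
\end{lemma}

\begin{proof}
If $A=\Psi(C)$, let $G$ be the conditional distribution function $\partial_1C(t,\cdot)$ with $t$ uniform. Conversely, realize $G=G_t$ on $\II$ with Lebesgue measure. Since $\EE G(u)=A(u,1)=u$, the function $C(s,u)=\int_0^sG_t(u)\,dt$ is a copula, and $\Psi(C)=A$. Closedness holds because the laws of random probability measures $\mu$ on $\II$ form a weakly compact set, on which $\EE[\mu\otimes\mu]$ is weakly continuous.
\end{proof}

\begin{remark}\label{rem:cp}
On a symmetric mesh, the mass matrix of $\Psi(C)$ is $\EE[pp^\top]$, where $p\ge0$ is the vector of increments of $G$. It is completely positive, as the completely positive matrices form a closed convex cone \cite{BS}. Thus implication (P3) of \cite{DKS} holds. As noted there, it follows that their implication (P4), the sufficiency of positive semidefiniteness, fails.
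\end{remark}

\begin{definition}
Let $(V_1,\dots,V_N)$, $N\ge2$, be exchangeable. Consider the condition that
\begin{equation}\label{eq:psd}
\EE\big[f(V_1,\dots,V_r)\,f(V_{r+1},\dots,V_{2r})\,g(V_{2r+1},\dots,V_N)\big]\ge0
\end{equation}
for all bounded Borel functions $f$ and $g$ with $g\ge0$. The vector is \emph{pairwise semidefinite} if this holds for $r=1$, and \emph{fully semidefinite} if it holds for all $r\le N/2$. We denote by $\cP_N$ and $\cP_N^*$, respectively, the sets of copulas of $(V_1,V_2)$ for such vectors with uniform marginals.
\end{definition}

Conditionally i.i.d.\ vectors are fully semidefinite, so $\cR\subseteq\cP_N^*\subseteq\cP_N$. Testing \eqref{eq:psd} on rational simple functions over a countable generating algebra shows that almost every conditional law given $V_{2r+1},\dots,V_N$ is positive semidefinite. Hence $f$ may also depend on these variables.

Both properties pass to subvectors and to conditional laws given a subvector. They are also preserved when each $V_i$ is replaced by $\psi(V_i,U_i)$, with $\psi$ Borel and the $U_i$ uniform and independent of everything else: integrate out the $U_i$ in \eqref{eq:psd}. In particular, a checkerboard copula on a symmetric mesh lies in $\cP_N$ exactly when its mass matrix is a margin of a nonnegative symmetric tensor of order $N$ whose two-dimensional slices are all positive semidefinite.

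\begin{example}
Let $(V_1,\dots,V_N)$ be exchangeable with uniform marginals, bivariate copula $A$, and empirical distribution function $F_N$. Then $\EE[F_N(u)F_N(v)]=(1-\frac1N)A(u,v)+\frac1N\min\{u,v\}$, so $d_\infty(A,\cR)\le1/(2N)$. Now place one uniform point in each interval $[\frac{i-1}N,\frac iN]$ and list the points in random order. For $u=\lfloor N/2\rfloor/N$ we get $A(u,u)=u^2-u(1-u)/(N-1)$, while $\Psi(C)(u,u)\ge u^2$ for every $C$. So exchangeability alone gives exactly the order $1/N$.
\end{example}

By Hoeffding's inequality for sampling without replacement \cite{Ho}, the empirical distribution functions $F'$, $F''$ of two fixed groups of at least $n$ coordinates of an exchangeable vector satisfy
\begin{equation}\label{eq:hoeffding}
\|F'(u)-F''(u)\|_6\lesssim n^{-1/2}.
\end{equation}

To remove ties from an exchangeable vector with values in $\II$, we put $W_i=(V_i,U_i)$, with $U_i$ as above, and order $\II^2$ lexicographically. The $W_i$ are almost surely distinct, and $V_i\le u$ means $W_i\in H_u:=[0,u]\times\II$. Joining the largest point $(1,1)$ to the smallest one, we regard this ordered set as a circle. We shall repeatedly use the following consequence of exchangeability.
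\begin{enumerate}
\item[(E)] Given the set $\{W_1,\dots,W_r\}$ and the variables $W_{r+1},\dots,W_N$, all $r!$ ways of labelling that set are equally likely.
\end{enumerate}

\section{Nonnegative vectors with nearly prescribed covariance}\label{sec:round}

Let $m=2^L$ with $L\ge1$. Let $z_0$ be a spherical Student vector in $\RR^m$ with six degrees of freedom, scaled to have identity covariance, and let $\cL$ be the space of linear forms in $z_0$. All $t\in\cL$ with $\|t\|_2=1$ have the same density, proportional to $(1+t^2/4)^{-7/2}$. We say that a square integrable variable $\chi$ \emph{imitates} $\zeta\in\cL$ if $\chi-\zeta$ is orthogonal to the constants and to $\cL$.

\begin{lemma}\label{lem:scalar}
Let $\zeta=\sigma t$, where $\sigma\ge0$, $t\in\cL$ and $\|t\|_2=1$.
\begin{enumerate}[(i)]
\item For every $s>0$ some $\chi$ imitates $\zeta$ and satisfies $\chi\ge-s$ and $|\chi|\lesssim s+\sigma^6s^{-5}$.
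\item For $R\ge1$ put $\lambda_R=\EE[t^2\one_{\{|t|\le R\}}]$ and $\zeta^{[R]}=\zeta\one_{\{|t|\le R\}}/\lambda_R$. Then $\zeta^{[R]}$ imitates $\zeta$,
$$|\zeta^{[R]}|\lesssim\sigma R,\qquad\|\zeta^{[R]}-\zeta\|_2\lesssim\sigma R^{-2},$$
and $(c\zeta)^{[R]}=c\zeta^{[R]}$ for all $c\in\RR$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\sigma>0$. If $t'\in\cL$ is orthogonal to $t$, then $(t,t')$ and $(t,-t')$ have the same law. So a function $\chi$ of $t$ imitates $\zeta$ as soon as $\EE\chi=0$ and $\EE[t\chi]=\sigma$.

For (i), put $\theta=\sigma/s$ and
$$\chi=\frac{\sigma}{\EE[t\mid t>\theta]}\left(\frac{\one_{\{t>\theta\}}}{\PP(t>\theta)}-1\right).$$
The first factor is at most $s$, and $\PP(t>\theta)\gtrsim(1+\theta)^{-6}$. For (ii), use $\lambda_R\ge\lambda_1>0$, $1-\lambda_R\lesssim R^{-4}$ and $\|\zeta^{[R]}-\zeta\|_2^2=\sigma^2(1/\lambda_R-1)$.
\end{proof}

The polynomial bound in (i) is the reason for using a Student vector instead of a Gaussian one.

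A \emph{block} is a dyadic interval in $[m]$, and $I_l(j)$ is the block of size $2^l$ containing $j$. The two halves of a block are its \emph{children}, and $I^+$ is the parent of $I$. For any vector $x$ we write $x_I$ for the \emph{average} of its entries over $I$. Let $\cS_m$ be the set of nonnegative vectors with $x_{[m]}=1$. Put $\beta_l=3\cdot4^{-l-1}$ for $0\le l<L$ and $\beta_L=4^{-L}$, so that $\sum_l\beta_l=1$, and define
$$(Px)_j=\sum_{l=0}^L\beta_l\,x_{I_l(j)},\qquad Y_j(x)=\sum_{l=0}^{L-1}2^{20l}\,|x_{I_l(j)}-1|^{42}.$$
The matrix $P$ is symmetric and maps $\cS_m$ into itself.

Let $x$ be a random vector in $\cS_m$ and let $\eps>0$. A block $J$ is \emph{bad} if $\EE Y_J(x)>\eps$, and \emph{good} otherwise. The \emph{leaf} $T(j)$ is the largest block that contains $j$ and has a bad child; if there is none, $T(j)=\{j\}$. The leaves partition $[m]$. A \emph{step vector at $i$} is a vector $f\in\II^m$ with $f_j=1$ for $j<i$ and $f_j=0$ for $j>i$.

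\begin{proposition}\label{prop:round}
There is an absolute constant $\eps>0$ with the following property. Let $x$ be a random vector in $\cS_m$, let $w=Px$, and let $0\preceq\Sigma\preceq\Cov(w)$. Then there is a random vector $w'$ in $\cS_m$ such that $\EE w'=\EE w$, the matrix $\Theta=\Cov(w')-\Sigma$ is positive semidefinite, $\Theta\one=0$, and every step vector $f$ at $i$ satisfies
\begin{equation}\label{eq:round}
f^\top\Theta f\lesssim|T(i)|^2,\qquad|f^\top(w'-\one)|\lesssim m^{14/15}+|T(i)|.
\end{equation}
\end{proposition}

\begin{proof}
Since $w_{[m]}=1$, we have $\Sigma\one=0$, so $\Theta\one=0$ will be automatic. If $[m]$ is a leaf, take $w'=w$. Otherwise call a block \emph{active} if it contains a leaf and differs from $[m]$. The parent of an active block has no bad child. Hence active blocks are good, and they occur in pairs of siblings. Put $b=\EE w$ and $z=\Sigma^{1/2}z_0$. Then $b_j\ge\beta_L>0$ and $z_{[m]}=0$. We shall modify $b+z$ to make it nonnegative.

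\emph{Above the leaves.} Let $J$ be active. Every block $I\supseteq J$ satisfies $|I|^{20}\EE|x_I-1|^{42}\le\eps$, and $w_J$ is a convex combination of these $x_I$. Therefore
\begin{equation}\label{eq:good}
\max\{|b_J-1|,\|z_J\|_2\}\le\|w_J-1\|_2\le\eps^{1/42}|J|^{-2/5}.
\end{equation}
We require $\eps^{1/42}\le\frac12$, so that $\frac12\le b_J\le\frac32$. For active $I$ define
$$d_I=\frac{z_I}{b_I}-\frac{z_{I^+}}{b_{I^+}},\qquad\tilde d_I=d_I^{[R]}\quad\text{with }R=|I|^{1/3}.$$
By \eqref{eq:good} and Lemma~\ref{lem:scalar}(ii),
\begin{equation}\label{eq:d}
|\tilde d_I|\lesssim\eps^{1/42}|I|^{-1/15},\qquad\|\tilde d_I-d_I\|_2\lesssim|I|^{-16/15}.
\end{equation}
For small $\eps$ we thus have $\sum_{I\ni j}|\tilde d_I|\le\frac12$ for every $j$, where such sums run over active blocks. Siblings $I,I'$ satisfy $b_Id_I+b_{I'}d_{I'}=0$. By homogeneity they also satisfy $b_I\tilde d_I+b_{I'}\tilde d_{I'}=0$.

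\emph{Inside a leaf $T$.} Put $\sigma_j=\|z_j\|_2$. By convexity, $\sigma_j^{42}\le\EE|w_j-1|^{42}\le\EE Y_j$. Since $T$ is good, the average of $\sigma_j^{12}$ over $T$ is at most $\eps^{2/7}$.

Let $l$ be the least level with $x_{I_l(j)}\ge\frac12$. Then $w_j\ge\frac38\,4^{-l}$, and $Y_j\ge2^{20(l-1)-42}$ if $l\ge1$. Hence $w_j^{-10}\lesssim1+Y_j$. By Jensen's inequality, the average of $b_j^{-10}$ over $T$ is bounded by an absolute constant.

Let $0<\eta\le\frac14$, and let $\chi_j$ imitate $z_j$ as in Lemma~\ref{lem:scalar}(i) with $s=\eta b_j$. The Cauchy--Schwarz inequality gives
$$\frac1{|T|}\sum_{j\in T}\|\chi_j\|_\infty\lesssim\eta+\frac{\eta^{-5}}{|T|}\sum_{j\in T}\sigma_j^6b_j^{-5}\lesssim\eta+\eta^{-5}\eps^{1/7}.$$
We fix first $\eta$ and then $\eps$ so that the left-hand side is at most $\frac18$. In particular, $|\chi_T|\le b_T/4$.

\emph{The new vector.} For $j$ in the leaf $T$ define
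\begin{equation}\label{eq:wprime}
w'_j=b_j+b_j\sum_{I\ni j}\tilde d_I+\Big(\chi_j-\frac{b_j}{b_T}\chi_T\Big).
\end{equation}
Then $w'_j\ge b_j(1-\frac12-\eta-\frac14)\ge0$. The vector $w'-b$ is a sum of pieces: one for each pair of active siblings, supported on their parent, and one for each leaf. The entries of each piece sum to zero, so $w'\in\cS_m$.

If we replace $\tilde d_I$ by $d_I$ and $\chi$ by $z$, the right-hand side of \eqref{eq:wprime} telescopes to $b_j+z_j$. Thus the entries of $\Delta=w'-b-z$ are orthogonal to the constants and to $\cL$. It follows that $\EE w'=b$ and $\Theta=\Cov(\Delta)\succeq0$.

The vector $\Delta$ splits into pieces in the same way. A step vector $f$ at $i$ is constant on each block not containing $i$, so it annihilates the pieces belonging to those blocks. By \eqref{eq:d} and $\|\chi_j-z_j\|_2\le\|\chi_j\|_2$, the remaining pieces give
$$\|f^\top\Delta\|_2\lesssim\sum_{l\ge0}2^l\,2^{-16l/15}+|T(i)|\lesssim|T(i)|,\qquad|f^\top(w'-b)|\lesssim\sum_{l<L}2^{14l/15}+|T(i)|.$$
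Finally, the indices to the left of $T(i)$ form a union of active blocks of distinct sizes. Hence \eqref{eq:good} gives $|f^\top(b-\one)|\lesssim m^{3/5}+|T(i)|$, and \eqref{eq:round} follows.
\end{proof}

We keep this $\eps$ from now on. The construction is an explicit Borel function of $w$, $z_0$, $b$, $\Sigma$ and the numbers $\EE Y_j$, so it can be applied to conditional laws.

\section{Upper bound for the distance to the range of $\Psi$}\label{sec:upper}

Let $(V_1,\dots,V_N)$ be pairwise semidefinite with values in $\II$, and put $A(u,v)=\PP(V_1\le u,V_2\le v)$. The marginal law is arbitrary. Let $a$ be a positive integer, to be fixed in Lemma~\ref{lem:counts}, and assume for now that $N\ge4a$. Let $m=2^L$ be the largest power of two with $2am\le N$, and put $n=am$.

We call $W_1,\dots,W_n$ \emph{marked} and $W_{n+1},\dots,W_{2n}$ \emph{unmarked}. Let $\cF$ be generated by the marked points. List them in cyclic order as $Z_0=W_1,Z_1,\dots,Z_{n-1}$, put $Z_n=Z_0$, and divide the circle into the arcs
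$$B_j=[Z_{(j-1)a},Z_{ja}),\qquad j\in[m].$$
Each arc contains $a$ marked points. Let $ax_j$ be the number of unmarked points in $B_j$, so that $x\in\cS_m$. Let $j(u)$ be the index of the arc containing $(u,1)$, and let $f_u\in\II^m$ record, for each arc, the proportion of its marked points that lie in $H_u$. Both are $\cF$-measurable. On the circle we have
\begin{equation}\label{eq:arc}
\one_{H_u}=\one_{[Z_0,(u,1)]}-\one_{[Z_0,(1,1)]}+\one_{H_u}(Z_0).
\end{equation}
Hence $f_u$ is a step vector at $j(u)$, minus a step vector at $j(1)$, plus a constant vector.

We first estimate the counts near $j(u)$, using exchangeability only.

\begin{lemma}\label{lem:counts}
There is an absolute constant $a$ such that the following hold for all $u\in\II$.
\begin{enumerate}[(i)]
\item $\|x_{I_l(j(u))}\|_2\lesssim1$ for $0\le l\le L$.
\item If $1\le l\le L$ and $J$ is the left child of $I_l(j(u))$, then $\EE(Y_J(x)-\eps/2)_+^6\lesssim2^{-3l}$. The same is true for the right child.
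\end{enumerate}
\end{lemma}

\begin{proof}
By (E), the numbers of unmarked points in the $n$ gaps between consecutive marked points are uniformly distributed over all nonnegative integer vectors with sum $n$. This is the law of $n$ independent geometric variables of mean one, conditioned on having sum $n$. Let $\EE^*$ and $\|\cdot\|_p^*$ refer to the unconditioned variables, and let $S_r$ be a sum of $r$ of them. The law of either half of the counts has density at most
$$\max_i\PP(S_{n/2}=i)\big/\PP(S_n=n)\lesssim1$$
with respect to the independent law, by the local limit theorem. Thus $\EE\psi\lesssim\EE^*\psi$ whenever $\psi\ge0$ depends on only one half of $x$. For a fixed block $J\ne[m]$, both $x_J$ and $Y_J$ depend on only one half.

Under $\EE^*$, the variable $x_I$ is an average of $a|I|$ independent geometric variables. The Marcinkiewicz--Zygmund inequality gives
$$\big\||I|^{20}|x_I-1|^{42}\big\|_{12}^*\lesssim|I|^{20}(a|I|)^{-21}\le\frac1{a|I|},$$
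with a constant independent of $a$. Hence $\EE^*Y_J\lesssim1/a$, and we fix $a$ so that $\EE^*Y_J\le\eps/2$. Level $l$ contributes to $Y_J$ an average of $|J|/2^l$ independent terms if $2^l\le|J|$, and a single term otherwise. The same inequality therefore yields
$$\|Y_J-\EE^*Y_J\|_{12}^*\lesssim\sum_{2^l\le|J|}\Big(\frac{2^l}{|J|}\Big)^{1/2}2^{-l}+\sum_{2^l>|J|}2^{-l}\lesssim|J|^{-1/2}.$$
For fixed $J\ne[m]$ we conclude that
\begin{equation}\label{eq:fixed}
\EE x_J^4\lesssim1,\qquad\EE(Y_J-\eps/2)_+^{12}\lesssim|J|^{-6}.
\end{equation}

To pass to the random index $j(u)$, condition on the set $\{W_1,\dots,W_{2n}\}$. Let $p$ be its last point at or before $(u,1)$ on the circle, so that $p\in B_{j(u)}$. Moving every label to the next point of the set preserves the conditional law, the vector $x$, and the arc index of each label. Over $2n$ such moves each label visits $p$ once. Therefore $\PP(j(u)=j\mid x)=(1+x_j)/(2m)$. For nonnegative functions $\psi_j$ this gives
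$$\EE\psi_{j(u)}(x)=\frac1{2m}\sum_j\EE[(1+x_j)\psi_j(x)]\lesssim\max_j\|\psi_j(x)\|_2.$$
Both claims now follow from \eqref{eq:fixed} and $x_{[m]}=1$.
\end{proof}

Next we spread each unmarked point over the marked points. For $y\in B_j$ let $\kappa(y)\in\cS_m$ be $m$ times the $j$th column of $P$, and put
$$g_u(y)=\frac1mf_u^\top\kappa(y)=\sum_{l=0}^L\beta_l\,(f_u)_{I_l(j)}.$$
Write $W=W_{n+1}$ and $W'=W_{n+2}$. The cyclic symmetry makes this spreading exactly unbiased, so that its error is of second order.

\begin{lemma}\label{lem:spread}
We have $\EE g_u(W)=\PP(V_1\le u)$. Moreover,
$$\Gamma_1(u,v)=\EE[g_u(W)g_v(W')]-A(u,v)$$
is a positive semidefinite kernel with $\Gamma_1(u,u)\lesssim m^{-2}$.
\end{lemma}

\begin{proof}
Put $e_u=g_u-\one_{H_u}$. Condition on $W'$ and on the set $\{W_1,\dots,W_{n+1}\}$. We have $g_u(W)=\mu(H_u)$, where the probability measure $\mu$ gives mass $\kappa(W)_j/n$ to each marked point of $B_j$. Moving all $n+1$ labels one step along the set moves $\mu$ by one step. By (E), the conditional mean of $\mu$ is therefore uniform on the set, as is the conditional law of $W$. Thus $\EE[e_u(W)\mid W']=0$.

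This proves the first claim and, by symmetry in $W$ and $W'$, shows that
$$\Gamma_1(u,v)=\EE[e_u(W)e_v(W')].$$
The functions $e_u$ are determined by $\cF$, so pairwise semidefiniteness makes $\Gamma_1$ a positive semidefinite kernel.

Let $D_l$ be the union of the arcs with indices in $I_l(j(u))\cup I_l(j(1))$. By \eqref{eq:arc}, the function $\one_{H_u}$ is constant on the union of the arcs of any other block of size $2^l$. Hence $|e_u|\le\bar e:=\sum_l\beta_l\one_{D_l}$. Using exchangeability of the unmarked points and Lemma~\ref{lem:counts}(i), we obtain
$$\Gamma_1(u,u)\le\frac n{n-1}\Big\|\frac1n\sum_{i=n+1}^{2n}\bar e(W_i)\Big\|_2^2\le\frac2{m^2}\Big\|\sum_l\beta_l2^l\big(x_{I_l(j(u))}+x_{I_l(j(1))}\big)\Big\|_2^2\lesssim\frac1{m^2}.\qedhere$$
\end{proof}

The two lemmas and Proposition~\ref{prop:round} give the upper bound.

\begin{theorem}\label{thm:upper}
There is an absolute constant $K$ with the following property. Let $(V_1,\dots,V_N)$ be pairwise semidefinite with values in $\II$, bivariate distribution function $A$, and empirical distribution function $F_N$. On an enlarged probability space there is a random distribution function $G$ such that, for all $u\in\II$,
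\begin{enumerate}[(i)]
\item $\EE G(u)=\PP(V_1\le u)$;
\item $\Gamma(u,v)=\EE[G(u)G(v)]-A(u,v)$ is a positive semidefinite kernel and $\Gamma(u,u)\le KN^{-2}$;
\item $\PP(|G(u)-F_N(u)|>KN^{-1/15})\le KN^{-2}$.
\end{enumerate}
In particular, for every $A\in\cP_N$ there is a copula $C$ such that $\Psi(C)-A$ is a positive semidefinite kernel,
$$d_\infty(A,\Psi(C))\le KN^{-2}\qquad\text{and}\qquad0\le\xi(C)-\phi(A)\le6KN^{-2}.$$
\end{theorem}

\begin{proof}
For $N<4a$ take $G=F_N$. The resulting kernel is positive semidefinite because $\EE[f(V_1)f(V_2)]\le\EE f(V_1)^2$ for every $f$. Now let $N\ge4a$ and put
$$w=Px=\frac1n\sum_{i=n+1}^{2n}\kappa(W_i),\qquad b=\EE[w\mid\cF],\qquad\Sigma=\EE\big[(\kappa(W)-b)(\kappa(W')-b)^\top\,\big|\,\cF\big].$$
Pairwise semidefiniteness gives $\Sigma\succeq0$. By the Cauchy--Schwarz inequality,
$$\Cov(w\mid\cF)=\Big(1-\frac1n\Big)\Sigma+\frac1n\Cov(\kappa(W)\mid\cF)\succeq\Sigma.$$
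Apply Proposition~\ref{prop:round} conditionally on $\cF$, and define $G(u)=f_u^\top w'/m$. This is a distribution function, since $w'\in\cS_m$. Its mean is $\EE g_u(W)$, so (i) holds by Lemma~\ref{lem:spread}.

Since $\EE[w'w'^\top\mid\cF]=\EE[\kappa(W)\kappa(W')^\top\mid\cF]+\Theta$, we have
$$\Gamma(u,v)=\Gamma_1(u,v)+m^{-2}\,\EE[f_u^\top\Theta f_v],$$
a sum of two positive semidefinite kernels. If $|T(j(u))|=2^l$ with $l\ge1$, then one of the two children $J$ of $I_l(j(u))$ satisfies $\EE[Y_J\mid\cF]>\eps$. These children are $\cF$-measurable. The inequalities of Markov and Jensen, together with Lemma~\ref{lem:counts}(ii), give
\begin{equation}\label{eq:leaf}
\PP\big(|T(j(u))|=2^l\big)\lesssim2^{-3l}.
\end{equation}
By \eqref{eq:round} and \eqref{eq:arc},
$$\EE[f_u^\top\Theta f_u]\lesssim\EE|T(j(u))|^2+\EE|T(j(1))|^2\lesssim1.$$
As $m>N/(4a)$, this proves (ii).

The empirical distribution function of $V_1,\dots,V_n$ is $F_n(u)=f_u^\top\one/m$. By \eqref{eq:leaf}, both $T(j(u))$ and $T(j(1))$ have size at most $m^{14/15}$ outside an event of probability $\lesssim m^{-14/5}$. In that case \eqref{eq:round} gives $|G(u)-F_n(u)|\lesssim m^{-1/15}$. Also $\PP(|F_n(u)-F_N(u)|>N^{-1/15})\lesssim N^{-13/5}$ by \eqref{eq:hoeffding}. This proves (iii). The last assertion follows from (i), (ii) and Lemma~\ref{lem:range}.
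\end{proof}

\section{Margins of higher dimension}\label{sec:higher}

Theorem~\ref{thm:upper} matches two moments. To treat all margins, we first use full semidefiniteness to decompose the law into parts with very small fluctuations, so that higher moments become negligible. The decomposition comes from reweighting by a square, an idea used in \cite{BKS}. Our square is a product of Jackson kernels in the spacings of a sample.

\begin{lemma}\label{lem:weight}
Let $m=2^L$ with $L\ge1$. There is a homogeneous polynomial $\Phi(s_1,\dots,s_m)$ of degree $D=2mL$ such that $\Phi^2$ is a probability density with respect to the uniform law on the standard simplex. Under this density,
$$\EE(s_1+\dots+s_j-j/m)^2\lesssim L/m^2\qquad\text{for all }j\in[m].$$
\end{lemma}

\begin{proof}
Write $s(I)=\sum_{j\in I}s_j$. For a block $I$ with children $I',I''$ put
$$t_I=\frac{s(I')-s(I'')}{s(I)},\qquad h_I(t)=\Big(\frac{\sin(d\arcsin t)}t\Big)^2,\qquad d=|I|+1.$$
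Since $d$ is odd, $h_I$ is an even polynomial of degree $2|I|$. Let $\Phi$ be the normalized multiple of $\prod_{|I|\ge2}s(I)^{2|I|}h_I(t_I)$.

Under the uniform law the $t_I$ are independent, with densities proportional to $(1-t^2)^{|I|/2-1}$ on $[-1,1]$. Moreover, $s(I)=\prod_{J\supsetneq I}(1\pm t_J)/2$. In $\prod_Is(I)^{4|I|}$ the factors $1+t_J$ and $1-t_J$ occur equally often. So under $\Phi^2$ the $t_I$ are still independent, with densities proportional to $h_I(t)^2(1-t^2)^{\gamma_I}$ for some $\gamma_I\ge0$. The last factor decreases in $|t|$, so it can only reduce the second moment.

We have $h_I(t)\le\min\{d^2,t^{-2}\}$, and $h_I(t)\gtrsim d^2$ for $|t|\le1/d$. Hence
$$\EE t_I^2\le\frac{\int_{-1}^1t^2h_I(t)^2\,dt}{\int_{-1}^1h_I(t)^2\,dt}\lesssim\frac1{|I|^2},\qquad\EE s(I)^2=\frac{|I|^2}{m^2}\prod_{J\supsetneq I}(1+\EE t_J^2)\lesssim\frac{|I|^2}{m^2}.$$
The Haar expansion of $s$ gives $s_1+\dots+s_j-j/m=\sum_{I\ni j,\,|I|\ge2}\theta_Is(I)t_I$ with constants $|\theta_I|\le\frac12$. These $L$ terms are orthogonal, and each has second moment $\lesssim m^{-2}$.
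\end{proof}

\begin{proposition}\label{prop:measure}
Let $m$, $L$, $D$ be as above and put $q=m+2D$. Let $(V_1,\dots,V_N)$ be fully semidefinite with values in $\II$, where $N\ge q+2$. There is a joint law $\QQ$ of a random distribution function $F$ and of $(V_{q+1},\dots,V_N)$ under which this vector has its original law, is pairwise semidefinite given $F$, and satisfies
\begin{equation}\label{eq:measure}
\EE_\QQ\big[(\one_{\{V_{q+1}\le u\}}-F(u))(\one_{\{V_{q+2}\le u\}}-F(u))\big]\lesssim L/m^2\qquad\text{for all }u\in\II.
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be the empirical distribution function of $V_1,\dots,V_m$. The points $W_1,\dots,W_m$ cut the circle into $m$ arcs, which we number starting from $W_1$. Write $\Phi(s)=\sum c(j_1,\dots,j_D)s_{j_1}\cdots s_{j_D}$. Define $\varphi(y_1,\dots,y_D)=c(j_1,\dots,j_D)$ when $y_i$ lies in arc $j_i$ for every $i$, and put
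$$\omega=\varphi(W_{m+1},\dots,W_{m+D})\,\varphi(W_{m+D+1},\dots,W_q).$$
This variable depends only on the relative order of $W_1,\dots,W_q$. By (E), it is independent of $(V_{q+1},\dots,V_N)$, and its mean can be computed for independent uniform $V_i$. In that case the vector $s$ of arc lengths is uniform on the simplex and $\EE[\omega\mid W_1,\dots,W_m]=\Phi(s)^2$. Thus $\EE\omega=1$.

For functions $\psi$ of $(F,V_{q+1},\dots,V_N)$ define $\EE_\QQ\psi=\EE[\omega\psi]$. By \eqref{eq:psd} with $r=D$, this is a probability law. It is invariant under permutations of $V_{q+1},\dots,V_N$ and leaves their joint law unchanged. Condition \eqref{eq:psd} with $r=D+1$ gives pairwise semidefiniteness given $F$.

To prove \eqref{eq:measure}, let $S$ be the number of indices $i\le q+2$ with $V_i\le u$. The integrand, including $\omega$, is a function of $S$ and of the relative order of $W_1,\dots,W_{q+2}$. That order is uniform and independent of $S$. So the left-hand side equals $\EE\psi_0(S)$, with $\psi_0$ depending only on $m$.

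Define a linear functional on polynomials of degree at most $q+2$ by $\Lambda(t^i)=\PP(V_1\le u,\dots,V_i\le u)$. By inclusion and exclusion,
$$\EE\psi_0(S)=\Lambda(v),\qquad v(t)=\sum_i\psi_0(i)\binom{q+2}it^i(1-t)^{q+2-i}.$$
Since $q$ is even, the theorem of Luk\'acs \cite[Theorem~1.21.1]{Sz} gives $\max_\II v-v=p_1^2+t(1-t)p_2^2$ with $\deg p_1\le q/2+1$ and $\deg p_2\le q/2$. By \eqref{eq:psd}, $\Lambda$ is nonnegative on both terms. Hence $\Lambda(v)\le\max_\II v$.

Now $v(t)$ is the left-hand side of \eqref{eq:measure} for independent uniform variables and $u=t$, that is, $v(t)=\EE[\Phi(s)^2(F(t)-t)^2]$. Let $R(y)+y$ be the empirical distribution function of the points $s_1+\dots+s_{j-1}$, $j\in[m]$, and extend $R$ from $[0,1)$ with period one. Then $F(t)-t=R(t-V_1)-R(-V_1)$ almost surely, and $V_1$ is uniform and independent of $s$. Therefore $v(t)\le4\,\EE[\Phi(s)^2\int_0^1R(y)^2\,dy]$. The Cram\'er--von Mises identity
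$$\int_0^1R(y)^2\,dy=\frac1{12m^2}+\frac1m\sum_{j=1}^m\Big(s_1+\dots+s_{j-1}-\frac{2j-1}{2m}\Big)^2$$
and Lemma~\ref{lem:weight} give $v(t)\lesssim L/m^2$.
\end{proof}

\begin{theorem}\label{thm:higher}
There is an absolute constant $K$ with the following property. For every fully semidefinite vector $(V_1,\dots,V_N)$ with values in $\II$ there is a random distribution function $G$ such that $\EE G(u)=\PP(V_1\le u)$ and
$$\Big|\PP(V_1\le u_1,\dots,V_k\le u_k)-\EE\prod_{i=1}^kG(u_i)\Big|\le\frac{Kk^3}{N^2}$$
for all $k\le N$ and all $u,u_1,\dots,u_k\in\II$.
\end{theorem}

\begin{proof}
For bounded $N$ take $G=F_N$. So let $N$ be large. The inequality is trivial for $k>N/4$. Apply Proposition~\ref{prop:measure} with the largest $m$ for which $q\le N/4$, so that $L/m^2\lesssim N^{-2}\log^3N$, and work under $\QQ$.

Set aside $\lfloor N/4\rfloor$ of the variables $V_{q+1},\dots,V_N$. Let $F^\circ$ be their empirical distribution function, and let $\cG$ be generated by these variables and $F$. Rename the other variables $V_1,\dots,V_{N'}$, where $N'\ge N/2$. Given $\cG$ they are pairwise semidefinite. Let $G$ be obtained by applying Theorem~\ref{thm:upper} to them conditionally on $\cG$.

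Put $\bar F(u)=\QQ(V_1\le u\mid\cG)$ and $\rho_u(y)=\one_{\{y\le u\}}-\bar F(u)$. Replacing $F$ by $\bar F$ lowers the left-hand side of \eqref{eq:measure} by $\EE(F(u)-\bar F(u))^2$. With Theorem~\ref{thm:upper}(i),(ii) this gives
\begin{equation}\label{eq:second}
\EE[\rho_u(V_1)\rho_u(V_2)]\lesssim N^{-2}\log^3N,\qquad\EE(G(u)-\bar F(u))^2\lesssim N^{-2}\log^3N.
\end{equation}
Let $F^*$ be the empirical distribution function of any fixed group of at least $N/4$ of $V_1,\dots,V_{N'}$. Since $\bar F=\EE[F^*\mid\cG]$, inequality \eqref{eq:hoeffding} gives
$$\|F^*(u)-\bar F(u)\|_6\le2\|F^*(u)-F^\circ(u)\|_6\lesssim N^{-1/2}.$$
Let $\delta$ be a sufficiently large absolute multiple of $N^{-1/15}$. By Theorem~\ref{thm:upper}(iii),
\begin{equation}\label{eq:tails}
\QQ(|F^*(u)-\bar F(u)|>\delta)+\QQ(|G(u)-\bar F(u)|>\delta)\lesssim N^{-2}.
\end{equation}

Fix $k\le N/4$ and put $c_i=\bar F(u_i)$. For $y_i\in\II$ and $r_i=y_i-c_i$ we have the identity
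$$\prod_iy_i=\prod_ic_i+\sum_ir_i\prod_{l\ne i}c_l+\sum_{i<j}r_ir_j\prod_{l\ne i,j}c_l+\sum_{i<j<h}r_ir_jr_h\,\pi_{ijh},$$
where $\pi_{ijh}=\prod_{l<h,\,l\ne i,j}c_l\prod_{l>h}y_l\in\II$. Apply it with $y_i=G(u_i)$ and with $y_i=\one_{\{V_i\le u_i\}}$, and take expectations. The terms of order zero and one agree. By Theorem~\ref{thm:upper}(ii), corresponding terms of order two differ by $O(N^{-2})$.

It remains to show that each term of order three is $O(N^{-2})$ in both cases. For $y_i=G(u_i)$, inequalities \eqref{eq:second} and \eqref{eq:tails} give
$$\EE|r_ir_jr_h|\le\frac\delta2\,\EE(r_i^2+r_j^2)+\QQ(|r_h|>\delta)\lesssim N^{-2}.$$
For $y_i=\one_{\{V_i\le u_i\}}$, conditional exchangeability allows us to replace $r_h$ by $r^*=F^*(u_h)-\bar F(u_h)$, where $F^*$ is formed from $V_{k+1},\dots,V_{N'}$. Let $\cG'$ be generated by $\cG$ and all $V_l$ with $l\ne i,j$. Then $r^*\pi_{ijh}$ is $\cG'$-measurable. Put $\alpha_u=\EE[\rho_u(V_i)\rho_u(V_j)\mid\cG']$. Pairwise semidefiniteness gives $0\le\alpha_u\le1$ and $|\EE[r_ir_j\mid\cG']|\le\frac12(\alpha_{u_i}+\alpha_{u_j})$. Hence
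$$\big|\EE[r_ir_jr^*\pi_{ijh}]\big|\le\frac\delta2\,\EE(\alpha_{u_i}+\alpha_{u_j})+\QQ(|r^*|>\delta)\lesssim N^{-2}.$$
There are at most $k^3$ terms of orders two and three.
\end{proof}

\section{Lower bound for the distance to the range of $\Psi$}\label{sec:lower}

We now construct checkerboard copulas showing that the order $N^{-2}$ is optimal. The construction rests on the following theorem of Grigoriev \cite{Gr} and Schoenebeck \cite{Sc}. It was used in a similar spirit for separable quantum states in \cite{HNW}.

\begin{theorem}[\cite{Gr,Sc}]\label{thm:xor}
There are an integer $\gamma\ge1$ and a constant $c_0>0$ with the following property. Choose $\gamma n$ equations $x_ix_jx_h=\pm1$ in unknowns $x\in\{-1,1\}^n$, with independent uniform triples and signs. With probability tending to one as $n\to\infty$:
\begin{enumerate}[(i)]
\item every $x$ violates at least a third of the equations;
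\item there is a linear functional $\Lambda$ on the functions on $\{-1,1\}^n$ of degree at most $2c_0n$ such that $\Lambda(1)=1$, $\Lambda(f^2)\ge0$ whenever $\deg f\le c_0n$, and $\Lambda(x_ix_jx_h)$ equals the right-hand side of each equation.
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:lower}
For every $N\ge2$ there is a checkerboard copula $A\in\cP_N^*$ with $d_\infty(A,\cR)\gtrsim N^{-2}$.
\end{proposition}

\begin{proof}
Take $n$ large enough for Theorem~\ref{thm:xor}, with $3N\le c_0n$ and $n\lesssim N$. An unknown in a given equation occurs in at most $1+3\gamma$ equations on average. Delete every equation containing an unknown that occurs more than $d_0=36(1+3\gamma)$ times. By Markov's inequality, the expected fraction deleted is at most $\frac1{12}$, so with probability at least $\frac12$ the fraction is at most $\frac16$. We can thus fix a system that satisfies (ii), in which each unknown occurs at most $d_0$ times and every $x$ violates at least $n/6$ equations.

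Give each unknown a \emph{group} of two states, its possible values. Give each equation a group of eight states, the possible values of its three unknowns. The number $r$ of groups satisfies $n\le r\le(1+\gamma)n$. For a state $\alpha$ let $\pi_\alpha(x)$ be the indicator that $x$ agrees with $\alpha$. Then $\deg\pi_\alpha\le3$ and $\pi_\alpha^2=\pi_\alpha$, and the $\pi_\alpha$ in each group sum to one. Define random states $S_1,\dots,S_N$ by
$$\PP(S_1=\alpha_1,\dots,S_N=\alpha_N)=r^{-N}\Lambda(\pi_{\alpha_1}\cdots\pi_{\alpha_N}).$$
Each product equals its own square, so this is an exchangeable probability law. If $g$ is the indicator of a point, the expectation in \eqref{eq:psd} has the form $r^{-N}\Lambda(\psi^2\pi)$, where $\pi$ is a product of functions $\pi_\alpha$ and $\deg(\psi\pi)\le3N$. Since $\psi^2\pi=(\psi\pi)^2$, the law is fully semidefinite.

By (ii), a state that violates its equation has probability zero. Call an ordered pair of states a \emph{conflict} if the first belongs to an equation, the second belongs to one of its unknowns, and they disagree. Let $E$ consist of all conflicts and all ordered pairs within a group. Then $|E|\lesssim r$. Conflicts have probability zero, so
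\begin{equation}\label{eq:E}
\PP((S_1,S_2)\in E)=r\cdot r^{-2}=1/r.
\end{equation}

We claim that every probability vector $p$ on the states that vanishes on the violating states satisfies
\begin{equation}\label{eq:gap}
\sum_{(\alpha,\beta)\in E}p_\alpha p_\beta-\frac1r=\sum_{\text{groups }B}\Big(p(B)-\frac1r\Big)^2+\sum_{\text{conflicts}}p_\alpha p_\beta\gtrsim\frac1r.
\end{equation}
Call a group \emph{light} if $p(B)<1/(2r)$. In every other group select a state of mass at least $1/(16r)$. The selected states of the unknowns, completed arbitrarily, define an assignment $x$.

Consider an equation violated by $x$. If its group or the group of one of its unknowns is light, that group contributes at least $1/(4r^2)$ to \eqref{eq:gap}, and it is counted for at most $d_0$ equations. Otherwise the selected state of the equation satisfies it, and so conflicts with the selected state of one of its unknowns. This conflict contributes at least $1/(256r^2)$ and is counted once. As $x$ violates at least $n/6$ equations, the claim follows.

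Divide $\II$ into intervals of lengths $\PP(S_1=\alpha)$. Given the states, let the $V_i$ be independent, with $V_i$ uniform on the interval of $S_i$. This vector is fully semidefinite with uniform marginals, and $(V_1,V_2)$ has a checkerboard copula $A$.

Let $C$ be any copula. Apply \eqref{eq:gap} to the increments of the function $G$ that represents $\Psi(C)$ in Lemma~\ref{lem:range}, and compare with \eqref{eq:E}. The total $\Psi(C)$-volume of the rectangles indexed by $E$ exceeds their total $A$-volume by an amount $\gtrsim1/r$. For one of these $O(r)$ rectangles the difference is $\gtrsim r^{-2}$. A volume involves four values of the copula, so $d_\infty(A,\Psi(C))\gtrsim r^{-2}\gtrsim N^{-2}$.
\end{proof}

Theorem~\ref{thm:upper}, Proposition~\ref{prop:lower} and the closedness of $\cR$ together give our main result.

\begin{theorem}
There are absolute constants $c,K>0$ such that, for all $N\ge2$,
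$$\frac c{N^2}\le\sup_{A\in\cP_N^*}d_\infty(A,\cR)\le\sup_{A\in\cP_N}d_\infty(A,\cR)\le\frac K{N^2}.$$
The range of $\Psi$ equals $\bigcap_N\cP_N$, and every $\cP_N^*$ contains a checkerboard copula outside this range.
\end{theorem}

\begin{remark}
The choice of distance matters. By \eqref{eq:E} and \eqref{eq:gap}, the copula of Proposition~\ref{prop:lower} is at total variation distance $\gtrsim1/N$ from $\cR$.
\end{remark}

\section{Concluding remarks}

Positive semidefiniteness does not characterize the range of $\Psi$ at any fixed length of extension. When it is imposed on the conditional bivariate laws of an exchangeable extension, however, it improves the worst-case uniform distance to the range from order $N^{-1}$ to order $N^{-2}$. Imposing it on larger groups of coordinates does not improve this order further. The constants in our upper bounds are very large, and we have not tried to reduce them.

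Three questions remain open here. We do not know whether Theorem~\ref{thm:higher} holds for $k\ge3$ under pairwise semidefiniteness alone, and we do not know its best dependence on $k$. Our proofs also use the order of the real line, so they do not determine the exact rate for Markov products with a multivariate response.

\end{document}
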